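# Separating LIMDDs from Hybrids of Stabilizer Decompositions and Matrix Product States

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Invertible Map Decision Diagrams (LIMDDs) can be exponentially more succinct than QMDDs, matrix product states (MPS) and stabilizer decompositions, each taken on its own. The known separating states become easy once these methods are combined. We study the hybrid representation $U\sum_{j=1}^R O_j|s_j\rangle$, where the $|s_j\rangle$ are stabilizer states, the $O_j$ are matrix product operators of bond dimension $D$ in a common qubit order, and $U$ is one Clifford unitary shared by all terms.

We give a randomized construction of $n$-qubit circuits of multi-controlled Clifford+$T$ gates that LIMDDs simulate in polynomial time. Every exact hybrid representation of their output has $RD^2\ge 2^{\Omega(\sqrt n)}$, and $RD^2\ge 2^{\Omega(n)}$ if $U$ is the identity. These two bounds use recent results on spectral points of tensors and no complexity assumption. The same states need MPS bond dimension $2^{n/2}/\mathrm{poly}(n)$ in every Clifford frame, even at Euclidean error $1/4$, and $2^{2n/3}/\mathrm{poly}(n)$ QMDD nodes in every variable order. The exponents $1/2$ and $2/3$ are the largest possible for states with polynomial-size LIMDDs.

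## 1 Introduction

A classical simulator of quantum circuits depends on a compact description of the state. QMDDs [3] exploit repeated subvectors, MPS [4] exploit low entanglement, and stabilizer decompositions [5] exploit proximity to Clifford circuits. Vinkhuijzen, Coopmans, Elkouss, Dunjko and Laarman [1] introduced the LIMDD, a decision diagram with Pauli operators on its edges. Their main result [1, Prop. 1] is that LIMDD-based simulation can be exponentially faster than each of these three methods, and faster than an ideal choice between QMDDs and the stabilizer formalism.

Their comparison with stabilizer decompositions concerns one particular simulator and assumes the exponential time hypothesis. Both restrictions can now be removed. Liu and Zhou [6] proved that $|T\rangle^{\otimes n}$ has exponential stabilizer rank, and Labib and Russo [7] proved the same for approximate rank. This state has a LIMDD with one node per qubit.

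However, each of these separations is witnessed by a state that one of the other methods handles easily. Cluster states and coset states are stabilizer states, $|T\rangle^{\otimes n}$ is a product state, and the $W$ state has bond dimension two. Simulators that combine the methods already exist: stabilizer tensor networks and Clifford-augmented MPS store a Clifford unitary in front of an MPS [10, 11]. The earlier results leave open whether such combinations can match LIMDDs.

In this paper, we separate LIMDDs from a representation that composes all three ingredients. It starts from a stabilizer decomposition, applies a matrix product operator to each term, and finally applies one Clifford unitary, called the *frame*. We prove a lower bound of $2^{\Omega(\sqrt n)}$ on the size of exact representations of this kind, and of $2^{\Omega(n)}$ when there is no frame. For the same circuits, we also obtain the optimal exponents against QMDDs and against MPS in an arbitrary frame.

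The proof of the hybrid bounds starts from a functional on three-party states, used in [6], that is small on stabilizer states and does not increase under local linear maps. It is large on a certain witness tensor, provided that the qubits of the witness are distributed correctly over the parties. The difficulty is that the simulator chooses the frame and the qubit order, and so chooses the parties.

Our main technical contribution, in Sec. 4, shows that a randomly encoded constant-width decision diagram makes the functional large in any fixed frame. We first find edge weights, depending on the frame, for which the state contains many copies of the witness. We then show that random Clifford+$T$ weights do almost as well. A superposition of polynomially many such states still has a small LIMDD and defeats all frames simultaneously.

## 2 Preliminaries

Logarithms are to base two. States need not be normalized unless we say so.

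### 2.1 Decision diagrams

A (Pauli-)LIMDD [1] is a layered directed acyclic graph with one level per qubit and a single leaf, which represents the number $1$. Each edge is labeled with a scalar multiple of a Pauli string. It represents this label applied to the vector of the node it points to. A node with low edge $e_0$ and high edge $e_1$ represents $|0\rangle|e_0\rangle+|1\rangle|e_1\rangle$. A QMDD is a LIMDD whose labels are all scalars.

Fixing the qubits above some level gives a *subvector* of the state. On each level, the smallest QMDD has one node for each nonzero subvector up to scalars. As in [1], arithmetic operations have unit cost.

### 2.2 Pauli operators and stabilizer states

We identify Pauli operators on $d$ qubits, up to phase, with $\mathbb F_2^{2d}$. We put $[P,Q]=0$ if $P,Q$ commute and $[P,Q]=1$ otherwise. Up to phases and Pauli operators, there are at most $2^{4d^2}$ Clifford unitaries.

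The stabilizers of a stabilizer state $|s\rangle$ form a $d$-dimensional subspace $\mathrm{Stab}(s)$. If $h$ of them are supported on a set $A$ of qubits, then $|s\rangle$ has $2^{|A|}/h$ equal nonzero Schmidt coefficients across the cut defined by $A$. We write $|\mathrm{EPR}\rangle=|00\rangle+|11\rangle$, $|\mathrm{GHZ}\rangle=|000\rangle+|111\rangle$ and $|T\rangle=TH|0\rangle$.

**Fact 1** (Bravyi, Fattal and Gottesman [13]). *Let the qubits of a stabilizer state be divided among three parties. Up to a Clifford unitary at each party, the state is a tensor product of EPR pairs between two parties, GHZ states with one qubit per party, and single-qubit states.*

### 2.3 Matrix product states and hybrid representations

An MPS of bond dimension $D$ has Schmidt rank at most $D$ across every cut of its qubit order. A matrix product operator (MPO) is the analogous representation of an operator. Split its order into three consecutive intervals $A,B,C$ and expand the two bonds between them. This writes the MPO as a sum of at most $D^2$ operators $O_A\otimes O_B\otimes O_C$.

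**Definition 1.** A *hybrid representation* with $R$ terms and bond dimension $D$ is an expression
$$U\sum_{j=1}^R O_j|s_j\rangle .$$
Here $U$ is a Clifford unitary, the $|s_j\rangle$ are stabilizer states, and the $O_j$ are MPOs of bond dimension at most $D$ in a common, arbitrary qubit order. The $O_j$ need not be unitary or invertible. The representation is *frame-free* if $U=\mathbb I$.

Frame-free representations include stabilizer decompositions ($D=1$), MPS and QMDDs ($R=1$), and sums and entrywise products of an MPS with a stabilizer decomposition. Allowing a frame adds Clifford-augmented MPS, among other states.

### 2.4 Spectral points

Consider tensors with three parties $A,B,C$. A *spectral point* [14] is a nonnegative function $\phi$ on these tensors with the following properties. It does not increase under local linear maps, is additive under direct sums, is multiplicative under tensor products, and equals $1$ on nonzero product vectors. It follows that $\phi$ is invariant under nonzero scaling, that $\phi(\mathrm{GHZ})=2$, and that $\phi(\tau+\tau')\le\phi(\tau)+\phi(\tau')$. We use two recent results.

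**Fact 2** (OpenAI [8, Thm. 1.1]; Liu and Zhou [6, Claim 1 and its proof]). *There is a spectral point $\phi$, associated with an equilateral triangle, that has value $2^{2/3}$ on an EPR pair between any two parties. Moreover, there is a tensor $\Psi$ with $17$, $16$ and $32$ qubits at $A$, $B$ and $C$ such that $\phi(\Psi)>2^{65/3+1/6}$.*

**Fact 3** (Li [9, Thm. 2.8], as stated in [6, Thm. B]). *Suppose that the supports of $\tau$ and $\tau'$ intersect trivially at each of two parties. If a spectral point $\phi$ has value $2^\theta>1$ on an EPR pair between these parties, then $\phi(\tau+\tau')^{1/\theta}\ge\phi(\tau)^{1/\theta}+\phi(\tau')^{1/\theta}$.*

From now on, $\phi$ is the spectral point of Fact 2. If two parties share a label $h$, repeated use of Fact 3 gives
$$\phi\Big(\sum_{h=1}^J|h\rangle|h\rangle\otimes\tau_h\Big)\ge J^{2/3}\min_h\phi(\tau_h).\tag{1}$$

For a $d$-qubit state $\tau$ and a partition of its qubits into three parties, define the *excess*
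$$\mathrm{ex}(\tau)=\phi(\tau)/2^{d/3}.$$
Excess is multiplicative, and $2^{-d/3}\le \mathrm{ex}(\tau)\le 2^d$ for $\tau\neq0$. EPR pairs between parties and GHZ states have excess $1$. As observed in [6], Fact 1 therefore implies
$$\mathrm{ex}(s)\le1\quad\text{for every stabilizer state }|s\rangle.\tag{2}$$

Tensor $\Psi^{\otimes2}$ with $32$ EPR pairs between $A,B$ and two between $B,C$. The result has $66$ qubits per party and excess above $2^{1/3}$. Its third tensor power is our *witness* $\Omega$. With $\kappa=99$, the witness has $2\kappa$ qubits per party and $\mathrm{ex}(\Omega)\ge2$.

## 3 LIMDDs versus hybrid simulation

The following theorem is our main result. Its circuits consist of the gates $H,T,T^\dagger,S,X,Z$, each with any number of controls on higher qubits. A control may require either value.

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $n$, there is a polynomial-size $n$-qubit circuit with input $|0^n\rangle$ and output $|\Phi_n\rangle$ for which the following hold.*

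1. *All intermediate states have LIMDDs with $O(n^4)$ nodes, which can be computed gate by gate in polynomial time.*
2. *Every hybrid representation of $|\Phi_n\rangle$ has $RD^2\ge2^{c\sqrt n}$.*
3. *Every frame-free hybrid representation of $|\Phi_n\rangle$ has $RD^2\ge2^{cn}$.*
4. *If $U$ is a Clifford unitary, $|M\rangle$ is an MPS of bond dimension $D$ in any order, and $\||\Phi_n\rangle-U|M\rangle\|\le1/4$, then $D\ge2^{n/2}/\mathrm{poly}(n)$.*
5. *Every QMDD for $|\Phi_n\rangle$, in any variable order, has at least $2^{2n/3}/\mathrm{poly}(n)$ nodes.*

*Up to polynomial factors, the bounds in Items 4 and 5 are the largest possible for states with polynomial-size LIMDDs.*

Items 2–5 bound the size of the final state, so they apply to any simulator that constructs the corresponding representation. Multi-controlled gates also occur in the $W$-state circuits of [1]. Each of our gates has an exact polynomial-size Clifford+$T$ circuit with a constant number of clean ancillas [19, 20].

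Sec. 3.1 defines a random circuit, and Sec. 3.2 proves Item 1. Secs. 3.3–3.6 show that each remaining item holds with probability $1-o(1)$, using one theorem whose proof occupies Sec. 4.

### 3.1 The circuits

**Encodings.** Split $d$ qubits into $t$ *upper* and $m$ *lower* qubits. Given $F,G\in\mathbb F_2^{m\times t}$ and a symmetric matrix $\Gamma\in\{0,1\}^{t\times t}$, encode an $m$-qubit state $\psi$ as
$$\mathrm{Enc}(\psi)=2^{-t/2}\sum_{x\in\{0,1\}^t} i^{x^\top\Gamma x}\,|x\rangle\otimes X^{Fx}Z^{Gx}|\psi\rangle.\tag{3}$$
The exponent of $i$ is evaluated over the integers. In a *random encoding*, $F,G,\Gamma$ are independent and uniform. The state (3) is obtained from $|+\rangle^{\otimes t}|\psi\rangle$ by $S$ gates, CZ gates, and CNOT gates from upper to lower qubits.

**Seeds.** Put
$$k=6\kappa,\qquad \ell=\ell(d)=\Big\lfloor\sqrt{d/(600k^2)}\Big\rfloor,\qquad b=30k\ell,\qquad m=k\ell b\le d/20.$$
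Divide the $m$ lower qubits into $\ell$ consecutive *blocks*, each made of $k$ consecutive *segments* of $b$ qubits.

The *skeleton* is a QMDD graph on these qubits. A node records, for each segment of the current block, whether a $1$ has been read in that segment so far. All edges leaving a block enter the single first node of the next block, or the leaf. The skeleton thus has at most $2^k$ nodes per level.

Give the two edges out of each node $\nu$ weights $\alpha_\nu,\beta_\nu\in\mathbb C$, and collect all weights in $\lambda\in\mathbb C^N$, where $N=O(d)$. The resulting QMDD represents the *seed* $\psi_\lambda$. Each of its amplitudes has degree at most one in each weight.

Let $V=THT^\dagger H$ and $L=16N^3d$. In a *random seed*, we choose $j,j'\in\{1,\dots,L\}$ uniformly and independently for each node, and set
$$(\alpha_\nu,\beta_\nu)^\top=V^jZV^{j'}|0\rangle.\tag{4}$$
Since each such pair is a unit vector, so is the seed.

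**Theorem 2.** *Let $d$ be sufficiently large. Fix a Clifford unitary $U$ on $d$ qubits and a partition into three parties, each of size between $d/4$ and $2d/5$. With probability at least $1-1/d$, a random encoding $\chi$ of a random seed satisfies $\mathrm{ex}(U\chi)\ge2^{\ell(d)-1}$.*

**Branches.** Let $r=\lceil3\log n\rceil$, $K=2^r$ and $d=n-r$. The output state is
$$|\Phi_n\rangle=K^{-1/2}\sum_{y\in\{0,1\}^r}|y\rangle|\chi_y\rangle.$$
The first $r$ qubits form the *branch register*, and the others are *data qubits*. The normalized $d$-qubit *branches* $\chi_y$ are independent, with $K/4$ of each of the following types.

* **Type I.** A random encoding of a random seed.
* **Type II.** A tensor product of $\lfloor d/d_0\rfloor$ independent Type I states on $d_0$ qubits each, padded with qubits in $|0\rangle$. Here $d_0$ is a large constant. The lower qubits of the factors occupy the bottom positions, one factor after another. Their upper qubits and the padding are placed in the remaining positions by a uniformly random permutation.
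* **Type III.** A random encoding with $m=0$, which is a stabilizer state.
* **Type IV.** The encoding of $|T\rangle^{\otimes m}$ with $m=\lfloor d/3\rfloor$, uniform $F$, $G=0$ and $\Gamma=0$. This is followed by a CZ gate on each pair of data qubits, independently with probability $1/2$.

### 3.2 LIMDDs simulate the circuits in polynomial time

We describe the circuit together with its simulation. The graph of the diagram never changes. It is a complete binary tree on the branch register, with a separate subdiagram below each $y$. This subdiagram contains the skeletons of the seeds used in $\chi_y$, and a single node for every other qubit. The total is $O(Kd)=O(n^4)$ nodes. Initially each node has weights $(1,0)$, so the diagram represents $|0^n\rangle$.

The circuit applies $H$ to the branch register and then prepares the branches one at a time. Every gate for branch $y$ is controlled on the value $y$, so it affects only that subdiagram. Each branch is prepared in two phases.

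The first phase prepares the states $|+\rangle$, $|T\rangle$ and the seeds, level by level from the top. While a level is being processed, every node below it represents $|0\cdots0\rangle$. Suppose a single-qubit gate $W$ is applied on this level, conditioned on the path passing through a given set of nodes. Its effect is to multiply the weight pair of each of these nodes by $W$. The same rule handles the initial Hadamard gates.

To produce (4), we apply the $O(L)$ gates of $V^jZV^{j'}$ conditioned on passing through $\nu$. This condition says that the parts read so far of certain segments are zero and those of certain others are nonzero. By inclusion–exclusion, each conditioned gate $W$ is a product of at most $2^k$ gates $W^{\pm1}$ whose controls only require certain of these parts to be zero. These gates belong to our gate set, and their controls again select sets of nodes.

The second phase consists of $S$ gates and controlled Pauli gates whose control is above the target. We apply such a Clifford gate as in [1, Sec. 3.3]. Within the subdiagram, conjugate the labels of all edges that enter nodes on or above the control level. Then multiply the high edges leaving that level by the target Pauli operator. For an $S$ gate, use the level of its qubit and multiply by $i$.

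There are polynomially many gates, and each only relabels edges. This proves Item 1. The reduction, amplitude and measurement algorithms of [1] can be run on any of these diagrams in polynomial time.

### 3.3 Passing to a single branch

The frame may mix the branch register with the data qubits. The next lemma undoes this at polynomial cost.

**Lemma 1.** *For every $n$-qubit Clifford unitary $U$, there is a $d$-qubit Clifford unitary $U'$ with the following property. For each $y$, there is a linear combination $L_y$ of at most $K^2$ Pauli operators such that*
$$U'(\langle y|\otimes\mathbb I)=(\langle y|\otimes\mathbb I)\,L_yU^\dagger.\tag{5}$$
*If $U=\mathbb I$, we can take $U'=\mathbb I$.*

*Proof.* Conjugation by $(\mathbb I+iP)/\sqrt2$, for a Hermitian Pauli operator $P$, acts on $\mathbb F_2^{2n}$ as the transvection $u\mapsto u+[u,P]P$. We use transvections to map $U^\dagger Z_jU$ to $Z_j$ for the branch qubits $j=1,\dots,r$ in turn.

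Suppose the first $j-1$ have been treated, and let $u$ be the current image of the next one. Both $u$ and $Z_j$ commute with $Z_1,\dots,Z_{j-1}$ and lie outside their span. If $[u,Z_j]=1$, use the transvection by $u+Z_j$. Otherwise, choose $w$ commuting with $Z_1,\dots,Z_{j-1}$ such that $[w,u]=[w,Z_j]=1$. It exists because two nonzero linear functionals over $\mathbb F_2$ take the value $1$ at a common point. Then use the transvections by $u+w$ and $w+Z_j$. In both cases the earlier operators are fixed.

After correcting signs with a Pauli operator, we obtain a Clifford unitary $E$ that is a combination of at most $4^r$ Pauli operators, such that $EU^\dagger$ commutes with $Z_1,\dots,Z_r$. Hence $EU^\dagger$ is block diagonal in $y$, and its block at $y=0$ is a Clifford unitary $U'$. Conjugating $X^y$ through $EU^\dagger$ shows that the block at $y$ is $P_yU'$ for a Pauli operator $P_y$. Take $L_y=(\mathbb I\otimes P_y^{-1})E$. ∎

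Call a partition of the data qubits *balanced* if each part has $\lfloor d/3\rfloor$ or $\lceil d/3\rceil$ qubits.

**Corollary 1.** *Suppose $|\Phi_n\rangle$ has a hybrid representation with parameters $R,D$. Then there are a Clifford unitary $U'$ and a balanced partition such that $\mathrm{ex}(U'\chi_y)\le K^3RD^2$ for every $y$. If the representation is frame-free, this holds with $U'=\mathbb I$.*

*Proof.* Cut the MPO order into three intervals that induce a balanced partition of the data qubits. By (5), $U'\chi_y$ is proportional to $(\langle y|\otimes\mathbb I)L_y\sum_jO_j|s_j\rangle$. Pauli operators and $\langle y|\otimes\mathbb I$ factor over the three parties. This vector is therefore a sum of at most $K^2RD^2$ images of $n$-qubit stabilizer states under local linear maps. By (2), each has $\phi\le2^{n/3}=K^{1/3}2^{d/3}$. Subadditivity finishes the proof. ∎

### 3.4 LIMDDs are more succinct than hybrid representations

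*Proof of Item 2.* Fix $U'$ and a balanced partition. By Theorem 2, the probability that all Type I branches have $\mathrm{ex}(U'\chi_y)<2^{\ell(d)-1}$ is at most $d^{-K/4}$. Pauli operators do not affect the excess, so there are at most $2^{4d^2}3^d$ choices to consider. Since $K\ge n^3$, a union bound shows that, with probability $1-o(1)$, every choice has a branch with excess at least $2^{\ell(d)-1}$. Corollary 1 gives $RD^2\ge2^{\ell(d)-1}/K^3=2^{\Omega(\sqrt n)}$. ∎

*Proof of Item 3.* Fix a balanced partition and consider one $d_0$-qubit factor of a Type II branch $\chi$.

At most $d/20$ positions are occupied by lower qubits. Each party thus owns between $(17/60-o(1))d$ and $(1/3+o(1))d$ of the other positions. The expected number of the factor's upper qubits at that party is therefore between $(17/60-o(1))d_0$ and $(1/3+o(1))d_0$. Its lower qubits add between $0$ and $d_0/20$.

By the hypergeometric tail bound, all three parties receive between $d_0/4$ and $2d_0/5$ qubits of the factor, except with probability $2^{-\Omega(d_0)}\le1/d_0$. Conditioned on such a placement, Theorem 2 applies with $U=\mathbb I$. In every case, the logarithm of the factor's excess is at least $-d_0/3$. Its expectation is therefore at least
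$$(1-2/d_0)(\ell(d_0)-1)-2/3,$$
which is at least $2$ when the constant $d_0$ is large enough.

By multiplicativity, $\mathbb E\log\mathrm{ex}(\chi)\ge2\lfloor d/d_0\rfloor-d_0/3$. Since $\log\mathrm{ex}(\chi)\le d$, for large $d$ we obtain
$$\Pr\big[\log\mathrm{ex}(\chi)\ge d/d_0\big]\ge1/(2d_0).$$
There are $K/4$ independent Type II branches and at most $3^d$ partitions. With probability $1-o(1)$, every balanced partition therefore has a branch of excess at least $2^{d/d_0}$. Corollary 1 gives $RD^2\ge2^{d/d_0}/K^3$. ∎

### 3.5 The optimal separation from MPS in every frame

We first record the stabilizers of $|s\rangle=\mathrm{Enc}(|0^m\rangle)$. Write a Pauli operator as $p=(x,u;\xi,\eta)$, where $x,u$ are its upper and lower $X$-parts and $\xi,\eta$ are its upper and lower $Z$-parts. From (3),
$$p\in\mathrm{Stab}(s)\iff u=Fx\ \text{ and }\ \xi=\Gamma x+F^\top\eta.\tag{6}$$
Fix $p\neq0$ and choose the encoding at random. If $x\ne0$, then (6) has probability $2^{-d}$. If $x=0$, it requires $u=0$ and $\eta\neq0$, and then has probability $2^{-t}$. Thus
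$$\Pr[p\in\mathrm{Stab}(s)]\le2^{m-d}.\tag{7}$$

*Proof of Item 4.* Fix $U'$ and a set $A$ of $\lfloor d/2\rfloor$ data qubits. For a Type III branch, (7) shows that the expected number of nonidentity stabilizers of $U'\chi_y$ supported on $A$ is less than $1$. With probability at least $2/3$ there are fewer than three, and hence at most one. In that case $U'\chi_y$ has at least $2^{\lfloor d/2\rfloor-1}$ equal nonzero Schmidt coefficients, and we call the branch *good*. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every choice of $U'$ and $A$ has at least $K/8$ good branches.

Now let $\||\Phi_n\rangle-U|M\rangle\|\le1/4$. Take $U'$ from Lemma 1, and let $A$ be the first $\lfloor d/2\rfloor$ data qubits in the order of $M$. Put $v_y=\sqrt K(\langle y|\otimes\mathbb I)U|M\rangle$. Then $\sum_y\|\chi_y-v_y\|^2\le K/16$, so some good branch has $\|\chi_y-v_y\|^2\le1/2$.

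By the Eckart–Young theorem, $U'v_y$ has Schmidt rank at least $2^{\lfloor d/2\rfloor-2}$. By (5), its Schmidt rank is at most $K^2D$. Hence $D\ge2^{n/2}/\mathrm{poly}(n)$. ∎

This bound is optimal because every $n$-qubit state has an MPS of bond dimension at most $2^{\lfloor n/2\rfloor}$.

### 3.6 The optimal separation from QMDDs

*Proof of Item 5.* Up to normalization, a Type IV branch has amplitudes $(-1)^{f(v)}\psi(Jv)$. Here $\psi=|T\rangle^{\otimes m}$, $J=[F\mid\mathbb I]$, and $f$ is the quadratic form of a uniformly random graph.

Fix a set $Y$ of $m$ data qubits. Let $J_Y$ and $J_c$ consist of the columns of $J$ in $Y$ and in its complement. Let $\Delta$ be the adjacency matrix between $Y$ and its complement. A uniform binary matrix with at least as many columns as rows has full row rank with probability more than $1/4$. Consequently:

* $J_Y$ is invertible with probability more than $1/4$.
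* Independently, $J_c$ is onto with probability more than $1/4$.
* Given these events, $\Delta$ maps $\ker J_c$, of dimension $d-2m\ge m$, onto $\mathbb F_2^m$ with probability more than $1/4$.

For the first two statements, we apply the rank bound modulo the identity columns present in each matrix.

Suppose all three events occur. Assigning $w$ to the complement of $Y$ gives a subvector proportional to
$$z\longmapsto(-1)^{f_Y(z)}(-1)^{z\cdot\Delta w}\,\psi(J_Yz+J_cw),$$
where $f_Y$ does not depend on $w$. The pair $(\Delta w,J_cw)$ takes all $4^m$ values. Remove the common sign $(-1)^{f_Y}$ and change variables by $J_Y$. The subvectors then become the $4^m$ Pauli images of $\psi$. These are pairwise nonproportional, because $\psi$ is not an eigenvector of any nonidentity Pauli string.

By a union bound, with probability $1-o(1)$ every $Y$ has such a branch $y$. Given a variable order, let $Y$ be its last $m$ data qubits. Consider the subvectors of $|\Phi_n\rangle$ obtained by fixing everything above the first qubit of $Y$, consistently with $y$. At least $4^m$ of them are pairwise nonproportional, since this remains true after fixing the remaining branch qubits to $y$. Finally, $4^m\ge2^{2n/3}/\mathrm{poly}(n)$. ∎

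**Proposition 1.** *A state with an $n$-qubit LIMDD of $M$ nodes has a QMDD with $O(M^{1/3}2^{2n/3})$ nodes in the same order.*

*Proof.* Each subvector on the last $j$ qubits is a multiple of a Pauli string applied to a node of the LIMDD. Up to scalars, there are at most $\min(2^{n-j},4^jM)$ such subvectors. Sum the two geometric series, which meet at $8^j=2^n/M$. ∎

In particular, the gap in size between QMDDs and polynomial-size LIMDDs never reaches $2^n$ on $n$ qubits. It remains to prove Theorem 2.

## 4 Random encodings have large excess

Fix $U$ and the partition as in Theorem 2, and let $d$ be large. Put $|s\rangle=\mathrm{Enc}(|0^m\rangle)$, which depends on $F$ and $\Gamma$ only. For $v\in\mathbb F_2^m$, define
$$P(v)=U\big(Z^{G^\top v}\otimes X^v\big)U^\dagger.$$
Then $P(v+v')=P(v)P(v')$, and (3) gives
$$U\,\mathrm{Enc}(\psi)=\sum_v\psi(v)\,P(v)\,U|s\rangle.\tag{8}$$

We reveal the randomness in three steps. First, $F,\Gamma$ make $U|s\rangle$ consist almost entirely of EPR pairs. Next, $G$ gives enough freedom to plant $\ell$ witnesses in those pairs. Finally, the random weights retain the resulting excess.

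### 4.1 The underlying stabilizer state

**Lemma 2.** *With probability $1-2^{-\Omega(\ell)}$, the normal form of $U|s\rangle$ in Fact 1 has no single-qubit factors and $g\le\ell$ GHZ factors.*

*Proof.* Supports in this proof are taken after conjugation by $U$. At most $3\cdot4^{2d/5}$ Pauli operators are supported on a single party. By (7) and $m\le d/20$, the probability that a nonidentity one is a stabilizer is at most $3\cdot2^{-3d/20}$.

Call $p$ *diagonal* if $x=u=0$. The diagonal operators supported on two given parties commute, so they number at most $2^{3d/4}$. The probability that a nonidentity diagonal stabilizer is supported on some two parties is thus at most $3\cdot2^{-d/5}$.

Let $\mathcal E$ be the event that neither kind of stabilizer exists. On $\mathcal E$ there are no single-qubit factors.

Count pairs of stabilizers $p,p'$ which, after conjugation, have the forms $(p_A,p_B,0)$ and $(0,p_B,p_C)$. Each GHZ factor supplies the pair $Z_AZ_B,\ Z_BZ_C$, so there are at least $2^g$ pairs.

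Suppose that the upper $X$-parts $x,x'$ of such a pair are linearly dependent. By (6), one of $p,p',p+p'$ is diagonal. It is supported on two parties, so on $\mathcal E$ it is zero. The other two are then supported on a single party and are also zero.

If $x,x'$ are independent, $(Fx,Fx')$ is uniform and $(\Gamma x,\Gamma x')$ is uniform on a space of dimension $2t-1$. The candidate pair therefore satisfies (6) with probability at most $2^{1-2d}$. There are $4^d$ candidates in all, so $\mathbb E[(2^g-1)\mathbf 1_{\mathcal E}]\le2$. Markov's inequality completes the proof. ∎

Fix $F,\Gamma$ as in Lemma 2. Local Clifford unitaries preserve excess, so we absorb them into $U$ and assume that $|s'\rangle=U|s\rangle$ is in normal form. Number the three pairs of parties $e=1,2,3$, and let $n_e$ be the number of EPR pairs they share. Then $2(n_1+n_2+n_3)+3g=d$. If $C$ is the party outside pair $e$, counting qubits gives
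$$2n_e=d-2|C|-g\ge d/5-\ell.\tag{9}$$

### 4.2 Commutation forms

For each $e$, choose one of its two parties. A Pauli operator $P$ acts on the EPR pairs of $e$ as a Pauli operator $Q_e(P)$ at the chosen party. Up to phase, $Q_e(P)$ is unique and depends linearly on $P$. Define the alternating forms
$$\omega_e(P,P')=[Q_e(P),Q_e(P')],$$
and abbreviate $\omega_e(P(v),P(v'))$ to $\omega_e(v,v')$. Group the $k=6\kappa$ segments of each block into $3\kappa$ pairs.

**Lemma 3.** *With probability $1-2^{-\Omega(\ell)}$ over $G$, the following holds. For each pair of segments $\sigma,\sigma'$ and each of the seven nontrivial combinations $\omega$ of $\omega_1,\omega_2,\omega_3$, the $b\times b$ matrix of $\omega$ between $\sigma$ and $\sigma'$ has rank at least $b/2$.*

*Proof.* The form $\omega$ descends to the $d$-dimensional quotient $\mathbb F_2^{2d}/\mathrm{Stab}(s')$, where it has rank at least $2\min_e n_e$. By (6), the operators $U(Z^\xi\otimes\mathbb I)U^\dagger$ embed in this quotient as a subspace $\Sigma$ of codimension $m$. By (9), the restriction of $\omega$ to $\Sigma$ has rank
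$$\rho\ge d/5-\ell-2m\ge d/20.$$

For each lower qubit $j$, let $P_j$ be $P(v)$ for the $j$th unit vector $v$. In the quotient, $P_j$ is a fixed offset plus a uniform element of $\Sigma$, determined by row $j$ of $G$.

Reveal the rows in $\sigma$. Each nontrivial combination of the functionals $\omega(P_j,\cdot)|_\Sigma$, $j\in\sigma$, is uniform on an affine space of dimension $\rho$. These $b$ functionals are therefore independent, except with probability $2^{b-\rho}$.

If they are independent, revealing the rows in $\sigma'$ produces a uniform $b\times b$ matrix. Its kernel has expected size less than $2$, so its rank is below $b/2$ with probability at most $2^{1-b/2}$. Take a union bound over the $21\kappa\ell$ cases. ∎

### 4.3 Planting the witnesses

**Lemma 4.** *If the conclusions of Lemmas 2 and 3 hold, there are weights $\lambda^*\in\mathbb C^N$ such that $\mathrm{ex}(U\,\mathrm{Enc}(\psi_{\lambda^*}))\ge2^\ell$.*

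*Proof.* Let $\mathcal V$ be the space of all $v$ for which $P(v)$ commutes with the stabilizers of the GHZ factors. It has codimension at most $3g$. For $v\in\mathcal V$, the operator $P(v)$ acts on these factors as a scalar. Hence
$$P(v)|s'\rangle=Q(v)|s'\rangle,$$
where $Q(v)$ is $\bigotimes_eQ_e(P(v))$ with a suitable phase. The expression $\gamma(v,v')=[P(v),Q(v')]$ is bilinear on $\mathcal V$.

**Step 1: choosing one vector per segment.** In each block, assign $\kappa$ pairs of segments to each $e$. We process the blocks in order, one pair of segments at a time. For a pair $\sigma,\sigma'$ assigned to $e$, we choose $u,u'\in\mathcal V$, supported on $\sigma,\sigma'$ respectively, such that:

* (a) $\omega_e(u,u')=1$, and $\omega_{e'}(u,u')=0$ for $e'\ne e$;
* (b) for every previously chosen vector $w$, all four forms $\omega_1,\omega_2,\omega_3,\gamma$ vanish on $(u,w)$ and on $(u',w)$.

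Membership in $\mathcal V$ and condition (b) impose at most $3g+4k\ell\le5k\ell$ homogeneous linear constraints on each vector. Between the two resulting subspaces, every nontrivial combination of the $\omega_e$ has rank at least $b/2-10k\ell\ge3$.

Each of the seven left kernels therefore occupies at most one eighth of the first subspace. Choose $u$ outside their union. The three functionals $\omega_e(u,\cdot)$ are then independent on the second subspace, so some $u'$ satisfies (a). In particular, $u$ and $u'$ are nonzero.

Let $u_{i,j}$ be the vector chosen in segment $j$ of block $i$. For $a\in\mathbb F_2^k$, put $u_i(a)=\sum_ja_ju_{i,j}$.

**Step 2: realizing the vectors in the skeleton.** For arbitrary coefficients $c_i(a)$, there are weights such that
$$\psi_{\lambda^*}=\bigotimes_{i=1}^\ell\sum_{a\in\mathbb F_2^k}c_i(a)|u_i(a)\rangle.\tag{10}$$
To see this, consider segment $j$ of block $i$. As long as no $1$ has been read in the segment, allow a $0$ everywhere, and allow a $1$ only at the first nonzero position of $u_{i,j}$. Afterwards, allow only the corresponding bit of $u_{i,j}$. Give allowed edges weight one and all others weight zero.

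The surviving paths through the block spell exactly the strings $u_i(a)$. The last edge of such a path determines $a$, so we can give that edge weight $c_i(a)$.

**Step 3: separating the blocks.** By (b), the operator $P(u_i(a))$ commutes with $Q(u_{i'}(a'))$ whenever $i>i'$. Substituting (10) into (8) therefore yields
$$\tau:=U\,\mathrm{Enc}(\psi_{\lambda^*})=\prod_{i=1}^\ell\Big(\sum_ac_i(a)\,Q(u_i(a))\Big)|s'\rangle.\tag{11}$$

Fix $e$ and consider the operators $Q_e(P(u_{i,j}))$. Those from segments assigned to $e$ form $\kappa\ell$ anticommuting pairs. All other pairs of these operators commute.

We can thus choose a Clifford unitary on the $n_e$ qubits of the chosen party that has the following effect, up to phases. It sends the anticommuting pairs to the operators $X,Z$ on $\kappa\ell$ distinct qubits. It sends the other operators to $Z$-strings on the remaining $n_e-\kappa\ell$ qubits, which we call *spare*. Apply this unitary at the chosen party and its complex conjugate at the other. This preserves the EPR pairs and does not change $\phi(\tau)$.

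After doing so for all three $e$, each block has its own copy of a state $|E\rangle$ consisting of $\kappa$ EPR pairs between every two parties. Moreover,
$$Q(u_i(a))=\theta_i(a)\,\Pi(a)\otimes Z^{\zeta_i(a)}.$$
Here $\theta_i(a)$ is a phase and $\zeta_i$ is a linear map to strings on the spare qubits. The operator $\Pi(a)$ is the Pauli string with label $a$ on the $3\kappa$ chosen endpoints of block $i$'s copy of $|E\rangle$.

The $2^k$ vectors $\Pi(a)|E\rangle$ form the Bell basis of a space with $2\kappa$ qubits per party. We may therefore choose the coefficients so that
$$\sum_ac_i(a)\theta_i(a)\Pi(a)|E\rangle=\Omega\qquad\text{for every }i.$$

**Step 4: accounting for the spare pairs.** Expand the spare EPR pairs in the computational basis, with labels $h=(h_1,h_2,h_3)$. The label $h_e$ is shared by the two parties of $e$. By (11), the tensor accompanying $h$ is
$$|\mathrm{GHZ}\rangle^{\otimes g}\otimes\bigotimes_{i=1}^\ell\sum_a(-1)^{h\cdot\zeta_i(a)}c_i(a)\theta_i(a)\Pi(a)|E\rangle.$$

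For every linear character of $a$, there is a Pauli operator $\Xi$ such that conjugation by $\Xi$ multiplies $\Pi(a)$ by that character. Applying $\Xi$ to the chosen endpoints and $\overline\Xi$ to their partners maps $\Pi(a)|E\rangle$ to $\Xi\Pi(a)\Xi^\dagger|E\rangle$. Every accompanying tensor is thus locally equivalent to $|\mathrm{GHZ}\rangle^{\otimes g}\otimes\Omega^{\otimes\ell}$.

Applying (1) once for each label $h_e$ gives
$$\phi(\tau)\ge2^{\frac23\sum_e(n_e-\kappa\ell)}\,2^g\,\phi(\Omega)^\ell=2^{d/3}\,\mathrm{ex}(\Omega)^\ell\ge2^{d/3+\ell}.\qquad∎$$

### 4.4 Random Clifford+$T$ weights

The weights $\lambda^*$ depend on the frame, so the circuit cannot use them. We show that weights with much smaller excess lie on a hypersurface of polynomial degree. The tensor-power argument is of the kind used in [15, 16].

**Lemma 5.** *Let $\tau(\lambda)$ be a tensor whose entries have degree at most one in each of $N\ge5$ variables, and let $\tau(\lambda^*)\ne0$. There is a nonzero polynomial, of degree at most $N^2$ in each variable, that vanishes whenever $\phi(\tau(\lambda))<\phi(\tau(\lambda^*))/2$.*

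*Proof.* Put $q=N^2$. The tensors $\tau(\lambda)^{\otimes q}$ span a space of dimension at most $(q+1)^N\le2^q$. Suppose that $\tau(\lambda^*)^{\otimes q}$ lies in the span of those with $\phi(\tau(\lambda))<\phi(\tau(\lambda^*))/2$. It is then a combination of at most $2^q$ of them. Subadditivity and multiplicativity give
$$\phi(\tau(\lambda^*))^q<2^q\big(\phi(\tau(\lambda^*))/2\big)^q,$$
a contradiction. Hence some linear functional vanishes on that span but not on $\tau(\lambda^*)^{\otimes q}$. Its value on $\tau(\lambda)^{\otimes q}$ is the required polynomial. ∎

**Lemma 6.** *A nonzero polynomial of degree at most $N^2$ in each weight vanishes at the random weights (4) with probability at most $1/(4d)$.*

*Proof.* With $\vartheta=e^{i\pi/4}$, we have
$$V=\frac12\begin{pmatrix}1+\bar\vartheta&1-\bar\vartheta\\ \vartheta-1&1+\vartheta\end{pmatrix}.$$
Its determinant is $1$, and its trace $1+1/\sqrt2$ is not an algebraic integer. Its eigenvalues $\mu^{\pm1}$ are therefore not roots of unity. Let $V(z)$ have the same eigenvectors and eigenvalues $z^{\pm1}$, so that $V^j=V(\mu^j)$.

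The vector $|0\rangle$ is not an eigenvector of $V$. Also, $ZVZ$ is neither $V$ nor $V^{-1}$, so $Z$ maps no eigenvector of $V$ to an eigenvector of $V$. In the eigenbasis of $V$, it follows that
$$V(z)ZV(z')|0\rangle=\big(z\,f_1(z'),\ z^{-1}f_2(z')\big),$$
where $f_1,f_2$ are combinations of $z'$ and $1/z'$, both with nonzero coefficient of $z'$.

The product $f_1f_2$ is nonconstant. For a generic point of $\mathbb C^2$, we can therefore solve first for $z'$ and then for $z$. Thus this parametrization has dense image.

Substituting it at every node turns the given polynomial into a nonzero Laurent polynomial in $N$ variables, with exponents between $-2N^2$ and $2N^2$. These variables are independent and uniform on the $L$ distinct values $\mu,\dots,\mu^L$. By the Schwartz–Zippel lemma, the probability of vanishing is at most $4N^3/L=1/(4d)$. ∎

*Proof of Theorem 2.* The conclusions of Lemmas 2 and 3 hold with probability $1-2^{-\Omega(\sqrt d)}$. Fix such an encoding and put $\tau(\lambda)=U\,\mathrm{Enc}(\psi_\lambda)$. Lemma 4 gives $\mathrm{ex}(\tau(\lambda^*))\ge2^\ell$. The random seed is independent of the encoding, so Lemmas 5 and 6 give $\mathrm{ex}(\tau(\lambda))\ge2^{\ell-1}$, except with probability $1/(4d)$. For large $d$, the total failure probability is at most $1/d$. ∎

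This also completes the proof of Theorem 1.

## 5 Related work

The knowledge compilation map of Vinkhuijzen, Coopmans and Laarman [2] shows that LIMDDs and MPS are incomparable in succinctness. In particular, LIMDDs do not subsume hybrid representations. Quist, de Colnet, Reps and Laarman [21] determine the succinctness order of LIMDDs with larger label groups. Our diagrams use only Pauli labels.

The closest work in technique is that of Liu and Zhou [6], who combine OpenAI's spectral points [8] with Fact 1. The bound (2) and the tensor $\Psi$ are theirs. Their lower bounds, and the approximate bounds of Labib and Russo [7], concern stabilizer decompositions of product states, and such states have hybrid representations with $R=D=1$. The additional step here is Theorem 2, which obtains large excess from a small LIMDD without knowing the frame or the partition.

Shao, Chen, Lu, Cheng and Liu [12] prove exponential bond-dimension lower bounds for Clifford-augmented MPS. Item 4 attains the optimal exponent on states that LIMDDs simulate efficiently, and Item 2 additionally allows the MPO to act on a stabilizer decomposition.

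Random stabilizer states are known to have nearly maximal entanglement and few GHZ factors [17, 18]. Sec. 3.5 and Lemma 2 adapt these facts to the encoding (3). Lemma 5 is a quantitative form of the semicontinuity of spectral points proved by Christandl, Hoeberechts, Nieuwboer, Vrana and Zuiddam [16], and is related to the interpolation method of Kaski and Michałek [15].

## 6 Discussion

We have shown that the advantage of LIMDDs persists when stabilizer decompositions, matrix product operators and a Clifford frame are composed in one exact representation. We have also determined the largest possible gaps in size from QMDDs and from Clifford-augmented MPS, up to polynomial factors.

The results have several limitations. The circuits are obtained by random sampling, and the constants in the construction are far too large for practical use. Items 2 and 3 concern exact representations, and we do not know whether they survive constant error. The frame must be shared by all terms. This restriction is necessary for our states, because each branch is a Clifford-augmented MPS in its own frame. Whether some polynomial-size LIMDD is hard for sums with independent frames remains open.

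Finally, Item 2 gives $2^{\Omega(\sqrt n)}$ rather than $2^{\Omega(n)}$. The loss occurs in Lemma 4: each of the $\ell$ planted witnesses uses $\Theta(\ell)$ qubits in order to commute with all the others. Reaching a linear exponent by this method would require a way to tolerate anticommutation between witnesses.
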